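\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\dc}{\mathtt{d}}
\newcommand{\fun}{\Rightarrow}
\newcommand{\ff}{\mathbf{ff}}
\newcommand{\cast}{\mathsf{cast}}
\newcommand{\cin}{\mathsf{in}}
\newcommand{\cout}{\mathsf{out}}
\newcommand{\SN}{\mathrm{SN}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\El}{\mathrm{El}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\ty}{\mathrm{ty}}
\newcommand{\role}{\mathrm{role}}
\newcommand{\name}[1]{\ulcorner #1\urcorner}
\newcommand{\sem}[1]{[\![#1]\!]}

\theoremstyle{definition}
\newtheorem*{property}{Property}
\newtheorem{law}{Law}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Two strongly normalizing impredicative calculi\\ with a self-typed universe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
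\maketitle

\begin{abstract}
Weber's lambda-typed calculus $\dc$ has the axiom $\tau:\tau$. It normalizes because no function type is an element of $\tau$. If all types can be cast into $\tau$, and casts cancel under reduction, Girard's paradox returns. We ask which families of types can safely be cast.

We work in the core of $\dc$, which consists of $\tau$, variables, universal abstraction and application, and give two answers. One may cast every family whose parameters have simple kinds. Alternatively, one may cast the elements of every closed type. Either choice yields strong normalization, consistency and decidable typing. Either choice puts a copy of every closed type into $\tau$, including types that quantify over $\tau$. The first calculus contains System $F_\omega$. In the second, $\tau$ is closed under dependent products over arbitrary closed types. The two answers cannot be combined: one suitable cast of either class makes the other class inconsistent.
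\end{abstract}

\section{Introduction}

\subsection{Overview of this document}
The rest of this section explains the question and the results. Section~\ref{definition} defines the calculi and Section~\ref{examples} illustrates what they express. Section~\ref{properties} proves strong normalization and consistency. Section~\ref{related} derives the paradox for their combination and discusses earlier work.

\subsection{Overview of the results}
A universe that is its own type and is closed under dependent products is inconsistent \cite{Gir72,Hur95}. The usual remedy keeps the products and gives up the self-typing. Weber's system $\dc$ \cite{Web} does the opposite. It has the axiom $\tau:\tau$, and any abstraction $[x:a]b$ may serve as a dependent function type. But the type of an abstraction is again an abstraction, so a variable $x:\tau$ can never be instantiated with a function type.

Weber considers three ways of relaxing this. He postulates \emph{casting axioms}, which give a type a logically equivalent copy in $\tau$, and leaves their consistency open \cite[Section~4.11, Appendix~A]{Web}. He shows that unrestricted casts which \emph{cancel} under reduction reproduce Girard's paradox \cite[Section~5.4]{Web}. Finally, he replaces $\tau$ by a stratified hierarchy \cite[Appendix~D]{Web}.

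Since casts can be added one family of types at a time, there is a range of calculi between the harmless system and the paradoxical one. This suggests the following question.
\begin{quote}
Which families of types can be cast into a single self-typed universe, with cancellation, without losing normalization?
\end{quote}
One might expect that only predicative families qualify. The normalizing or consistent systems with a self-typed universe that we know of all rely on a stratification \cite{Web,CW,SK}. We show that impredicativity is no obstacle, provided that the \emph{parameters} of the family are controlled.

A \emph{cast scheme} $(\Delta;t)$ consists of a list $\Delta$ of parameter declarations and a type $t$ over them. It puts a copy of each instance of $t$ into $\tau$. We consider two classes of schemes.
\begin{itemize}
\item In a \emph{simple} scheme, the type of each parameter is built from $\tau$ and the non-dependent arrow. The body $t$ is arbitrary. It may contain dependent and polymorphic quantifiers of any complexity.
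\item An \emph{indexed} scheme has the form $(x:a;x)$, where $a$ is an arbitrary closed type. These are the casts of \cite[Appendix~A]{Web}, now equipped with cancellation.
\end{itemize}
Over the core of $\dc$, each class gives a strongly normalizing and consistent calculus (Law~\ref{main}). Table~\ref{closure} lists some of the closure properties of $\tau$ that result. Neither of its two gaps can be filled (Law~\ref{paradox}).

\begin{table}[htb]
\centering
\begin{tabular}{|l|c|c|}
\hline
Types with a copy in $\tau$ & simple & indexed\\
\hline
all closed types & yes & yes\\
$[x:\kappa](p\,x)$, for a simple kind $\kappa$ and a variable $p:[\kappa\fun\tau]$ & yes & yes\\
$[x:a](p\,x)$, for a closed type $a$ and a variable $p:[a\fun\tau]$ & -- & yes\\
$[x\fun y]$, for variables $x,y:\tau$ & yes & --\\
\hline
\end{tabular}
\caption{Closure properties of $\tau$ under the two classes of schemes.\label{closure}}
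\end{table}

The proofs have to overcome a circularity. In System $F_\omega$, types are computed in a simply typed language whose termination is known beforehand. Here $\tau:\tau$ lets any polymorphic program compute types, and the meaning of those types is needed to show that the programs terminate. For simple schemes we separate an argument from its \emph{shadow}, which forgets which types occur in it. Reducibility of the shadow turns out to be enough to decode the argument as a type. For indexed schemes we decode every value of a graph model as a type, whether or not it stems from a terminating computation.

\section{Definition of the calculi}\label{definition}

\begin{definition}[Core of $\dc$]
Expressions are $\tau$, variables, universal abstractions $[x:a]b$ and applications $(a\,b)$. Reduction $\to$ is the compatible closure of $([x:a]b\;c)\to b[c/x]$, and $=_\lambda$ is the equivalence it generates. The typing rules are shown in Table~\ref{rules}. They are those of de Groote's $\lambda^\lambda$ \cite{dG93} with the axiom $\tau:\tau$ \cite[Section~1.3]{Web}. An expression is \emph{valid} under $\Gamma$ if it has a type under $\Gamma$.
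\end{definition}

\begin{table}[htb]
\[
\begin{array}{c}
(\mathit{ax})\ \dfrac{}{\vdash\tau:\tau}\qquad
(\mathit{start})\ \dfrac{\Gamma\vdash a:b}{\Gamma,x:a\vdash x:a}\qquad
(\mathit{weak})\ \dfrac{\Gamma\vdash a:b\quad\Gamma\vdash c:d}{\Gamma,x:c\vdash a:b}\\[4mm]
(\mathit{conv})\ \dfrac{\Gamma\vdash a:b\quad b=_\lambda c\quad\Gamma\vdash c:d}{\Gamma\vdash a:c}\\[4mm]
(\mathit{abs})\ \dfrac{\Gamma,x:a\vdash b:c}{\Gamma\vdash[x:a]b:[x:a]c}\qquad
(\mathit{appl})\ \dfrac{\Gamma\vdash a:[x:c]d\quad\Gamma\vdash b:c}{\Gamma\vdash(a\,b):d[b/x]}
\end{array}
\]
\caption{Typing rules of the core.\label{rules}}
\end{table}

The single binder serves both as $\lambda$ and as $\Pi$, and every valid expression may be used as a type. We write $[a\fun b]$ for $[x:a]b$ with $x$ not free in $b$, and $[a_1;\dots;a_m\fun b]$ for iterated arrows. Application associates to the left. The abstraction of a context $\Delta$ over $a$ is $[\Delta]a$. Falsehood is $\ff:=[x:\tau]x$.

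\begin{definition}[Cast scheme]
A \emph{cast scheme} is a pair $\sigma=(\Delta;t)$, where $\Delta=(x_1:a_1,\dots,x_k:a_k)$ and $k\ge0$. It introduces three constants, with the axioms
\begin{align*}
\vdash\cast_\sigma&:[\Delta]\tau,\\
\vdash\cin_\sigma&:[\Delta][t\fun(\cast_\sigma\,\vec x)],\\
\vdash\cout_\sigma&:[\Delta][(\cast_\sigma\,\vec x)\fun t].
\end{align*}
It also introduces the \emph{cancellation} rule
\[
(\cout_\sigma\,b_1\cdots b_k\;(\cin_\sigma\,c_1\cdots c_k\;d))\;\to\;d,
\]
which may be applied to any subexpression and is included in $=_\lambda$. The subscript $\sigma$ is only a label.
\end{definition}

\begin{definition}[Signature]
A \emph{signature} is a finite sequence $\Sigma$ of distinct schemes, and $\dc(\Sigma)$ is the core extended by their constants and rules. For each scheme $(\Delta;t)$ of $\Sigma$ we require that $t$ be valid under $\Delta$ in the calculus of the preceding schemes. In particular $[\Delta]t$ is \emph{closed}: it has no free variables, although it may contain earlier constants.
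\end{definition}

\begin{definition}[Simple and indexed schemes]
The \emph{simple kinds} are the expressions $[\kappa_1;\dots;\kappa_m\fun\tau]$, where $m\ge0$ and the $\kappa_i$ are simple kinds. For $m=0$ this is $\tau$. A scheme is \emph{simple} if all $a_i$ are simple kinds. It is \emph{indexed}, with \emph{index} $a$, if it has the form $(x:a;x)$. We then write $\cast_a$, $\cin_a$, $\cout_a$ for its constants.
\end{definition}

\section{Examples}\label{examples}

\subsection{Closed types}
For a closed valid $a$, the scheme $(();a)$ has no parameters and is therefore simple. It provides an element $\hat a:\tau$ with maps $[a\fun\hat a]$ and $[\hat a\fun a]$, the second cancelling the first. Indexed schemes provide the same data. If $\vdash a:b$, take $\hat a:=(\cast_b\,a)$ with the maps $(\cin_b\,a)$ and $(\cout_b\,a)$.

\subsection{Higher-order polymorphism}
For each simple kind $\kappa$, the following schemes are simple:
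\[
\mathit{arr}:=(x:\tau,y:\tau;\,[x\fun y]),\qquad
\mathit{all}_\kappa:=(p:[\kappa\fun\tau];\,[x:\kappa](p\,x)).
\]
Their $\cast$ constants are the type formers of System $F_\omega$. Their $\cin$ and $\cout$ constants are its introduction and elimination rules. The contraction of a term redex of $F_\omega$ becomes a cancellation followed by a $\beta$-step. Unlike in $F_\omega$, a polymorphic function may also be instantiated at $\tau$ and at each $\hat\kappa$.

The body of a simple scheme need not be an $F_\omega$-type. For instance, the statement that all elements of $x$ are Leibniz equal is given by the simple scheme
\[
(x:\tau;\;[y:x][z:x][p:[x\fun\tau]][(p\,y)\fun(p\,z)]).
\]

\subsection{Natural numbers}
Let $N:=[x:\tau][[x\fun x];x\fun x]$ be the type of Church numerals. Since $\hat N:\tau$, numerals can iterate functions on numerals. Since $\tau:\tau$, they can also iterate functions on types. Thus
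\[
\mathit{ar}:=[n:N](n\;\tau\;[y:\tau](\cast_{\mathit{arr}}\,\hat N\,y)\;\hat N)
\]
computes the type of $n$-ary functions. The dependent type $[n:N](\mathit{ar}\,n)$ is closed, so it has a copy in $\tau$ in turn.

Similarly, $Z:=[n:N](n\;\tau\;[y:\tau]\hat\ff\;\tau)$ satisfies $(Z\,0)=_\lambda\tau$ and $(Z\,1)=_\lambda\hat\ff$. As $\tau$ is inhabited, this refutes the Leibniz equality of $0$ and $1$. No such refutation exists in the calculus of constructions, which has a proof-irrelevant model.

\subsection{Quantifiers and conjunction by indexed schemes}\label{conj}
Let $B$ be closed and valid, and let $F:[B\fun\tau]$ be a variable. The type of $[y:B](F\,y)$ is the closed expression $[B\fun\tau]$. Hence
\[
(\cast_{[B\fun\tau]}\;[y:B](F\,y))
\]
is a copy of the dependent product in $\tau$. The same works for a product over several dependent variables, provided that their declarations together have no free variables.

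This yields conjunction. Let $K:=[\tau;\tau\fun\tau]$, let $\pi_1,\pi_2:K$ be the two projections, and put
\[
J(s):=[r:[K\fun\tau]][(r\,\pi_1);(r\,\pi_2)\fun(r\,s)].
\]
For $b,c:\tau$, the expression $[s:K][J(s)\fun(s\,b\,c)]$ has the closed type $[s:K][J(s)\fun\tau]$. Let $b\wedge c$ be its cast. It implies $b$ and $c$, by taking $s=\pi_1$ and $s=\pi_2$. Conversely it follows from $b$ and $c$, by using $J(s)$ with $r=[s':K](s'\,b\,c)$.

\section{Properties of the calculi}\label{properties}

\subsection{Overview}
Let $\Sigma$ be a signature whose schemes are all simple, or all indexed. We prove the following about $\dc(\Sigma)$.
\begin{property}[Strong normalization]
If $\Gamma\vdash a:b$, then there is no infinite reduction sequence from $a$.
\end{property}
\begin{property}[Consistency]
There is no $a$ with $\vdash a:\ff$.
\end{property}
\begin{property}[Decidability]
The relation $\Gamma\vdash a:b$ is decidable.
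\end{property}
Sections~\ref{frames} and~\ref{soundness} reduce the first two properties to the existence of an \emph{adequate interpretation}. Sections~\ref{simple} and~\ref{indexed} construct one for each class. Until then $\Sigma$ is arbitrary.

\subsection{Basic properties of reduction and typing}

\begin{law}[Confluence]\label{cr}
If $a=_\lambda b$, then $a$ and $b$ have a common reduct.
\end{law}
\begin{proof}
The $\beta$-rule and the cancellation rules are left-linear and do not overlap. So they form an orthogonal combinatory reduction system, and all such systems are confluent \cite{KOR93}.
\end{proof}

\begin{law}[Basic properties of typing]\label{basic}\leavevmode
\begin{itemize}
\item[$i$:] A derivation of $\Gamma,x:a,\Gamma'\vdash b:c$ has a proper subderivation of $\Gamma\vdash a:d$, for some $d$.
\item[$ii$:] Typing is closed under weakening, well-typed substitution and reduction of the subject. Types are valid and unique up to $=_\lambda$.
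\end{itemize}
\end{law}
\begin{proof}
Part $i$ is an induction on derivations, since declarations are created only by \emph{start} and \emph{weak}.

For part $ii$, the usual inductions, given for $\dc$ in \cite[Sections~4.5--4.8]{Web}, apply with Law~\ref{cr} for confluence. The new constants have closed valid types and are treated like $\tau$. The only new case is subject reduction for a cancellation. Inverting its typing shows that $d$ has type $t[\vec c/\vec x]$, that the type of the redex is congruent to $t[\vec b/\vec x]$, and that $(\cast_\sigma\,\vec b)=_\lambda(\cast_\sigma\,\vec c)$. By confluence $b_i=_\lambda c_i$ for all $i$, so \emph{conv} applies.
\end{proof}
Part $ii$ is not needed for the proofs of normalization and consistency of $\dc(\Sigma)$.

\subsection{Frames and interpretations}\label{frames}
Let $\Lambda$ be the set of untyped $\lambda$-terms with one inert constant $\diamond_\kappa$ for each simple kind $\kappa$. Let $\SN\subseteq\Lambda$ be the set of strongly $\beta$-normalizing terms.

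\begin{definition}[Saturated set]
A set $C\subseteq\SN$ is \emph{saturated} if the following hold.
\begin{itemize}
\item[(S1)] $x\vec M\in C$ for every variable $x$ and all $\vec M$ in $\SN$.
\item[(S2)] If $M[N/x]\vec L\in C$ and $N\in\SN$, then $(\lambda x.M)N\vec L\in C$.
\end{itemize}
We write $\Sat$ for the set of saturated sets, and
$C\to C':=\{M\mid MN\in C'\text{ for all }N\in C\}$.
\end{definition}
It is standard that $\Sat$ contains $\SN$ and is closed under $\to$ and non-empty intersections \cite{Bar92}. Let $O$ be the set of terms in $\SN$ that have a free variable. It is saturated, because reduction creates no free variables.

\begin{definition}[Erasure]
We regard $\tau$ and the $\cast_\sigma$ as reserved variables of the untyped calculus. The \emph{erasure} $a^\circ$ leaves these and all other variables unchanged. For a scheme with $k$ parameters and a fresh $y$, it is further given by
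\[
(a\,b)^\circ=a^\circ b^\circ,\qquad
([x:a]b)^\circ=(\lambda y.\lambda x.b^\circ)\,a^\circ,\qquad
\cin_\sigma^\circ=\cout_\sigma^\circ=\lambda x_1\cdots x_k z.z .
\]
\end{definition}
Erasure commutes with substitution. Inspection of the two reduction rules gives
\begin{equation}\label{sim}
a\to b\quad\text{implies}\quad a^\circ\to_\beta^+b^\circ .
\end{equation}

An erased expression will be used in two ways. As a term, it is tested for membership in a saturated set. As a value in a $\lambda$-model, it is decoded into a saturated set. A frame links the two uses.

\begin{definition}[Frame]
A \emph{frame} consists of
\begin{itemize}
\item a $\lambda$-model $D$ \cite[Chapter~5]{Bar84}, with application $v\cdot w$ and evaluation $\sem M_\rho$,
\item a relation $M\lhd v$ between $\Lambda$ and $D$,
\item a function $\dec:D\to\Sat$, and a value $u\in D$.
\end{itemize}
With $U:=\dec(u)$, we require the following.
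\begin{itemize}
\item[(F1)] If $M$ has no constants and $\theta(x)\lhd\rho(x)$ for its free variables $x$, then $M\theta\lhd\sem M_\rho$.
\item[(F2)] Every variable is related by $\lhd$ to some value.
\item[(F3)] We have $\diamond_\tau\in U$ and $\diamond_\tau\lhd u$. Moreover $\diamond_\tau\lhd o$ for some $o$ with $\dec(o)=O$.
\end{itemize}
For $C\in\Sat$ put $\Val(C):=\{v\mid M\lhd v\text{ for some }M\in C\}$. This set is non-empty by (S1) and (F2).
\end{definition}

\begin{definition}[Semantic type]
\emph{Semantic types} $S$ are well-founded trees, defined together with their saturated sets $|S|$.
\begin{itemize}
\item For $v\in D$ there is a leaf $\El(v)$, with $|\El(v)|=\dec(v)$.
\item If $S$ is a semantic type and $G$ maps $\Val(|S|)$ to semantic types, there is a node $\Pi(S,G)$, with
\[
|\Pi(S,G)|=\bigcap_{w\in\Val(|S|)}\bigl(|S|\to|G(w)|\bigr).
\]
\end{itemize}
We write $S\fun S'$ if $G$ is constant with value $S'$. A value $w$ of type $S$ is itself read as the semantic type $S*w$, where
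\begin{align*}
\El(v)*w&=\begin{cases}\El(w)&\text{if }\dec(v)=U,\\ \El(u)&\text{otherwise,}\end{cases}\\
\Pi(S,G)*w&=\Pi\bigl(S,\;w'\mapsto G(w')*(w\cdot w')\bigr).
\end{align*}
\end{definition}
The last clause reflects lambda-typing: an abstraction has the same domain as its type.

\begin{definition}[Interpretation]
An \emph{interpretation} of $\Sigma$ in a frame assigns to each scheme $\sigma$ a constant $\diamond_\sigma$ of $\Lambda$ and a value $c_\sigma$, with $\diamond_\sigma\lhd c_\sigma$. From now on, every substitution $\theta$ applied to an erasure sends $\tau$ to $\diamond_\tau$ and $\cast_\sigma$ to $\diamond_\sigma$. Every valuation sends them to $u$ and $c_\sigma$.

An \emph{environment} $\eta$ assigns to finitely many variables $x$ a pair $(w_x,S_x)$ with $w_x\in\Val(|S_x|)$. Suppose it covers the free variables of $a$. Then $\val_\eta(a)$ is the value of $a^\circ$ under $x\mapsto w_x$. We define two partial functions, the \emph{type} $\ty_\eta(a)$ and the \emph{type-role}
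\[
\role_\eta(a):=\ty_\eta(a)*\val_\eta(a),
\]
by the following clauses:
\begin{align*}
\ty_\eta(\tau)&=\El(u),\\
\ty_\eta(x)&=S_x,\\
\ty_\eta(e)&=\role_\emptyset(b)&&\text{for a scheme constant with axiom }\vdash e:b,\\
\ty_\eta([x:a]b)&=\Pi\bigl(S,\;w\mapsto\ty_{\eta[x\mapsto(w,S)]}(b)\bigr)&&\text{where }S=\role_\eta(a),\\
\ty_\eta((a\,b))&=G(\val_\eta(b))&&\text{if }\ty_\eta(a)=\Pi(\ty_\eta(b),G).
\end{align*}
Each left side is defined exactly when everything on its right is defined and the side condition holds. For an abstraction this refers to all $w\in\Val(|S|)$.
\end{definition}
To see that this is a recursion, order the constants as in $\Sigma$, with $\cast_\sigma$ before $\cin_\sigma$ and $\cout_\sigma$. The recursion is first on the last constant occurring in the expression, and then on its size. The results depend only on the entries of $\eta$ for the free variables. For closed expressions we omit $\eta$.

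Since $\val_\eta([x:a]b)\cdot w$ is the value of $b$ at $x\mapsto w$, we have
\begin{equation}\label{pi}
\role_\eta([x:a]b)=\Pi\bigl(S,\;w\mapsto\role_{\eta[x\mapsto(w,S)]}(b)\bigr),\qquad S=\role_\eta(a),
\end{equation}
where each side is defined if the other is. Also $\role(\tau)=\El(u)$.

Let $\sigma=(\Delta;t)$ have $k$ parameters, and suppose $\role([\Delta]t)$ is defined. By \eqref{pi} this tree begins with $k$ levels of $\Pi$-nodes. We call a path $\vec w=(w_1,\dots,w_k)$ through these levels \emph{admissible}, and write $T_\sigma(\vec w)$ for the subtree it reaches. Replacing each $T_\sigma(\vec w)$ by some $R(\vec w)$ gives a tree that we denote by $\Pi\vec w.R(\vec w)$.

\begin{definition}[Adequacy]
An interpretation is \emph{adequate} if every scheme $\sigma=(\Delta;t)$ of $\Sigma$ satisfies the following.
\begin{itemize}
\item[(A0)] $\role([\Delta]t)$ is defined.
\item[(A1)] $\dec(c_\sigma\cdot\vec w)=|T_\sigma(\vec w)|$ for all admissible $\vec w$.
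\item[(A2)] The map $\vec w\mapsto c_\sigma\cdot\vec w$ is injective on admissible tuples.
\item[(A3)] $\diamond_\sigma\in|\Pi\vec w.\El(u)|$.
\end{itemize}
\end{definition}
Under (A0), the types of the three constants are defined. Indeed, the role of $(\cast_\sigma\,\vec x)$ at $\vec w$ is $\El(u)*(c_\sigma\cdot\vec w)=\El(c_\sigma\cdot\vec w)$, so \eqref{pi} gives
\begin{equation}\label{const}
\begin{aligned}
\ty(\cast_\sigma)&=\Pi\vec w.\El(u),\\
\ty(\cin_\sigma)&=\Pi\vec w.\bigl(T_\sigma(\vec w)\fun\El(c_\sigma\cdot\vec w)\bigr),\\
\ty(\cout_\sigma)&=\Pi\vec w.\bigl(\El(c_\sigma\cdot\vec w)\fun T_\sigma(\vec w)\bigr).
\end{aligned}
\end{equation}

\subsection{Properties of adequate interpretations}\label{soundness}
In this subsection we fix an adequate interpretation of $\Sigma$.

\begin{law}[Computability]\label{comp}
Let $\ty_\eta(a)$ be defined.
\begin{itemize}
\item[$i$:] If $\theta(x)\in|S_x|$ for all variables $x$ of $\eta$, then $a^\circ\theta\in|\ty_\eta(a)|$.
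\item[$ii$:] $\val_\eta(a)\in\Val(|\ty_\eta(a)|)$.
\end{itemize}
\end{law}
\begin{proof}
Part $i$ is shown by induction on $a$. Note that it assumes no relation between $\theta(x)$ and $w_x$.
\begin{itemize}
\item For variables, $\tau$ and $\cast_\sigma$, use the assumption, (F3) and (A3), respectively.
\item For $\cin_\sigma$ and $\cout_\sigma$, the two sides of the last arrow in \eqref{const} have the same saturated set $C$, by (A1). For $\vec N$ in $\SN$ and $L\in C$, (S2) gives $(\lambda\vec x z.z)\vec NL\in C$.
\item Let $a=(b\,c)$ with $\ty_\eta(b)=\Pi(S,G)$ and $\ty_\eta(c)=S$. By the inductive hypothesis $b^\circ\theta\in|S|\to|G(\val_\eta(c))|$ and $c^\circ\theta\in|S|$. The claim follows.
\item Let $a=[x:b]c$ with $\ty_\eta(a)=\Pi(S,G)$. The inductive hypothesis for $b$ gives $b^\circ\theta\in\SN$. Take $w\in\Val(|S|)$ and $N\in|S|$. The inductive hypothesis for $c$, with $\eta[x\mapsto(w,S)]$ and $\theta[x\mapsto N]$, gives $c^\circ\theta[x\mapsto N]\in|G(w)|$. Two uses of (S2) give $(a^\circ\theta)N\in|G(w)|$.
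\end{itemize}
For part $ii$, choose $\theta(x)\in|S_x|$ with $\theta(x)\lhd w_x$. Then $a^\circ\theta\lhd\val_\eta(a)$ by (F1), and part $i$ applies.
\end{proof}

\begin{law}[Substitution and reduction]\label{red}\leavevmode
\begin{itemize}
\item[$i$:] Let $\ty_\eta(c)$ be defined, and put $\eta'=\eta[x\mapsto(\val_\eta(c),\ty_\eta(c))]$. Then $\ty_\eta(b[c/x])=\ty_{\eta'}(b)$, where each side is defined if the other is. The same holds for $\val$ and $\role$.
\item[$ii$:] If $\ty_\eta(a)$ is defined and $a\to a'$, then $a$ and $a'$ have the same type, value and role under $\eta$.
\end{itemize}
\end{law}
\begin{proof}
In part $i$, $\eta'$ is an environment by Law~\ref{comp}($ii$). The claim for values holds in every $\lambda$-model. The other claims follow by induction on $b$.

In part $ii$, the values agree by \eqref{sim}, so it suffices to treat types. For a $\beta$-redex $([x:b']b\;c)$, definedness forces $\ty_\eta(c)=\role_\eta(b')$. The type of the redex is then $\ty_{\eta'}(b)$, and part $i$ applies.

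Now consider a redex $(\cout_\sigma\,\vec b\,(\cin_\sigma\,\vec c\;d))$, and let $\vec w,\vec w'$ be the values of $\vec b,\vec c$. By \eqref{const}, definedness forces both tuples to be admissible, and it forces
\[
\ty_\eta(d)=T_\sigma(\vec w'),\qquad \El(c_\sigma\cdot\vec w')=\El(c_\sigma\cdot\vec w).
\]
So $\vec w=\vec w'$ by (A2). The type $T_\sigma(\vec w)$ of the redex is therefore $\ty_\eta(d)$.

Reductions inside a subexpression follow by induction, for all environments at once.
\end{proof}

The empty environment \emph{fits} the empty context. An environment $\eta[x\mapsto(w,S)]$ fits $\Gamma,x:a$ if $\eta$ fits $\Gamma$ and $S=\role_\eta(a)$.

\begin{law}[Soundness]\label{sound}
If $\Gamma\vdash a:b$ and $\eta$ fits $\Gamma$, then $\ty_\eta(a)$ and $\role_\eta(b)$ are defined and equal.
\end{law}
\begin{proof}
We use induction on the height of the derivation, with the notation of Table~\ref{rules}.
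\begin{itemize}
\item The axioms and \emph{start} hold by definition. For \emph{weak}, use the inductive hypothesis.
\item \emph{conv}: By the inductive hypothesis $\role_\eta(b)$ and $\ty_\eta(c)$ are defined. By Law~\ref{cr}, $b$ and $c$ have a common reduct. So $\role_\eta(b)=\role_\eta(c)$ by Law~\ref{red}($ii$).
\item \emph{abs}: By Law~\ref{basic}($i$) and the inductive hypothesis, $S=\role_\eta(a)$ is defined. For each $w\in\Val(|S|)$, the environment $\eta[x\mapsto(w,S)]$ fits $\Gamma,x:a$. Apply the inductive hypothesis to the premise, and use \eqref{pi}.
\item \emph{appl}: By the inductive hypothesis and \eqref{pi}, $\ty_\eta(a)=\Pi(S,G)$, where $S=\role_\eta(c)=\ty_\eta(b)$ and $G(w)=\role_{\eta[x\mapsto(w,S)]}(d)$. By Law~\ref{comp}($ii$), $G$ is defined at $\val_\eta(b)$. By Law~\ref{red}($i$), its value there is $\role_\eta(d[b/x])$.\qedhere
\end{itemize}
\end{proof}

\begin{law}[Normalization criterion]\label{criterion}
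If $\Sigma$ has an adequate interpretation, then $\dc(\Sigma)$ is strongly normalizing and consistent.
\end{law}
\begin{proof}
Let $\Gamma\vdash a:b$. An environment fitting $\Gamma$ can be built declaration by declaration, using Laws~\ref{basic}($i$) and~\ref{sound} and the non-emptiness of each $\Val(C)$. Let $\theta$ be the identity on the variables of $\Gamma$. By (S1) and Laws~\ref{sound} and~\ref{comp}($i$), we have $a^\circ\theta\in\SN$. By \eqref{sim}, $a$ is strongly normalizing.

Suppose $\vdash a:\ff$. Then $\ty(a)=\role(\ff)=\Pi(\El(u),w\mapsto\El(w))$. By (F3), $o\in\Val(U)$ and $\diamond_\tau\in U$. Hence $(a^\circ\theta)\diamond_\tau\in\dec(o)=O$. But this term has no free variable.
\end{proof}

\begin{remark}[Extending an interpretation]
We construct adequate interpretations one scheme at a time, in a fixed frame. Let $\sigma=(\Delta;t)$ be the next scheme. Then $[\Delta]t$ is valid over the preceding schemes, so Law~\ref{sound} gives (A0), and $T_\sigma$ is already determined. It remains to choose $\diamond_\sigma$ and $c_\sigma$ satisfying (A1)--(A3). This choice does not affect the preceding schemes.
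\end{remark}

\subsection{Simple schemes}\label{simple}
For $\kappa=[\kappa_1;\dots;\kappa_m\fun\tau]$, let $H_\kappa$ be the set of \emph{all} functions from $H_{\kappa_1}\times\dots\times H_{\kappa_m}$ to $\Sat$. For $m=0$ this means $H_\tau=\Sat$.

\begin{definition}[Named term, shadow]
A \emph{named term} is an untyped $\lambda$-term whose constants are inert \emph{names} $\name h$. There is one name of kind $\kappa$ for each $h\in H_\kappa$. The \emph{shadow} $P^-\in\Lambda$ of a named term $P$ is obtained by replacing each name of kind $\kappa$ by $\diamond_\kappa$.
\end{definition}

\begin{definition}[Denotation]
The relation $P\Downarrow C$ between named terms and saturated sets is generated inductively by two rules.
\begin{itemize}
\item[(D1)] If $P=_\beta x\vec Q$ for a variable $x$, then $P\Downarrow\SN$.
\item[(D2)] Let $P=_\beta\name hQ_1\cdots Q_m$, where $h$ has kind $[\kappa_1;\dots;\kappa_m\fun\tau]$. If $Q_i\Downarrow f_i$ with $f_i\in H_{\kappa_i}$ for all $i$, then $P\Downarrow h(f_1,\dots,f_m)$.
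\end{itemize}
Here, for a function $f$ of $n$ arguments, $Q\Downarrow f$ abbreviates
\[
Q\name{g_1}\cdots\name{g_n}\Downarrow f(g_1,\dots,g_n)\quad\text{for all }(g_1,\dots,g_n)\text{ in the domain of }f.
\]
We say that $P$ \emph{denotes} if $P\Downarrow C$ for some $C\in\Sat$.
\end{definition}
Derivations are well-founded trees, possibly with infinite branching. A derivation for $P$ also serves for every $P'=_\beta P$. By confluence of $\beta$, convertible terms headed by a variable or a name have the same head, the same number of arguments, and convertible arguments. Induction on derivations therefore shows that $P$ denotes at most one set.

\begin{definition}[Term frame]
Let $D$ be the open term model, consisting of the classes $[P]$ of named terms modulo $=_\beta$. Put $M\lhd v$ if $M=P^-$ for some $P\in v$. Put $\dec([P])=C$ if $P\Downarrow C$, and $\dec([P])=\SN$ if $P$ does not denote. Finally, let
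\[
U:=\{M\in\SN\mid\text{every named term with shadow }M\text{ denotes}\},\qquad u:=[\name U].
\]
\end{definition}
There is no circularity here, since $\Sat$, the names and $\Downarrow$ are defined without reference to $U$.

\begin{law}[The term frame is a frame]\label{termframe}
The set $U$ is saturated, and (F1)--(F3) hold.
\end{law}
\begin{proof}
Condition (S1) follows from (D1). For (S2), a named term with shadow $(\lambda x.M)N\vec L$ has the form $(\lambda x.P)Q\vec R$. It is convertible to $P[Q/x]\vec R$, whose shadow is $M[N/x]\vec L$. So it denotes if the latter is in $U$. Membership in $\SN$ is preserved because $\SN$ is saturated.

Condition (F1) holds because taking shadows commutes with substitution. For (F2), $x\lhd[x]$. For (F3), the named terms with shadow $\diamond_\tau$ are the $\name C$ with $C\in\Sat$, and $\name C\Downarrow C$. Take $o=[\name O]$.
\end{proof}

For $\kappa=[\kappa_1;\dots;\kappa_m\fun\tau]$ put $U_\kappa:=U_{\kappa_1}\to\dots\to U_{\kappa_m}\to U$. By \eqref{pi}, $|\role(\kappa)|=U_\kappa$.

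\begin{law}[Computable shadows ensure denotation]\label{denote}
For every simple kind $\kappa$:
\begin{itemize}
\item[$i$:] $\diamond_\kappa\in U_\kappa$.
\item[$ii$:] If $Q^-\in U_\kappa$, then $Q\Downarrow f$ for some $f\in H_\kappa$.
\end{itemize}
\end{law}
\begin{proof}
We prove both parts by induction on $\kappa$.

For $i$, let $M_j\in U_{\kappa_j}$ for all $j$. Then $\diamond_\kappa\vec M\in\SN$. A named term with this shadow has the form $\name h\vec Q$ with $Q_j^-=M_j$. It denotes by part $ii$ for the $\kappa_j$ and by (D2).

For $ii$, the shadow of $Q\name{g_1}\cdots\name{g_m}$ is $Q^-\diamond_{\kappa_1}\cdots\diamond_{\kappa_m}$. It lies in $U$ by part $i$ for the $\kappa_j$. Let $f(\vec g)$ be the set denoted.
\end{proof}

The next law says that a name can be exchanged for any term with the same denotation. It holds in arbitrary untyped surroundings.

\begin{law}[Replacement of names]\label{replace}
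Let $h\in H_\kappa$ and $Q\Downarrow h$. Then $P[\name h/z]\Downarrow C$ implies $P[Q/z]\Downarrow C$.
\end{law}
\begin{proof}
We use an outer induction on $\kappa$ and an inner induction on the derivation of $P[\name h/z]\Downarrow C$.

By confluence, $P[\name h/z]$ reduces to a term with the head required by the last rule, and with arguments convertible to those in that rule. Substituting a name creates no redex. So this reduction is the image of a reduction $P\to_\beta^*\xi R_1\cdots R_m$, where $\xi$ is a variable or a name.

If $\xi$ is a variable other than $z$, the last rule is (D1). It applies to $P[Q/z]$ as well.

Otherwise the last rule is (D2), with some head $\name{h'}$ and with $C=h'(\vec f)$. Up to conversion, its premises are
\[
(R_i\name{g_1}\cdots\name{g_n})[\name h/z]\Downarrow f_i(\vec g).
\]
The inner inductive hypothesis gives $R_i[Q/z]\Downarrow f_i$ for all $i$. There are two cases.
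\begin{itemize}
\item If $\xi=\name{h'}$, then (D2) gives $P[Q/z]\Downarrow C$.
\item If $\xi=z$, then $h'=h$. From $Q\Downarrow h$ we get $Q\name{f_1}\cdots\name{f_m}\Downarrow C$. Each $f_i$ has a smaller kind than $h$. So the outer inductive hypothesis, applied with a fresh variable in the $i$-th argument position, replaces $\name{f_i}$ by $R_i[Q/z]$. After $m$ such steps we have $Q\,R_1[Q/z]\cdots R_m[Q/z]\Downarrow C$. This term is convertible to $P[Q/z]$.\qedhere
\end{itemize}
\end{proof}

Now let $\sigma=(\Delta;t)$ be a simple scheme with parameter kinds $\kappa_1,\dots,\kappa_k$. Assume that the preceding schemes are adequately interpreted in the term frame. A tuple $\vec w$ is admissible exactly when $w_i\in\Val(U_{\kappa_i})$ for all $i$. By Law~\ref{denote}($i$), tuples of names of these kinds are admissible.

The body $t$ may quantify over arbitrary types and pass its parameters to arbitrary values. The central point is that its saturated set nevertheless depends only on what the parameters denote.

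\begin{law}[Independence of representatives]\label{indep}
Let $Q_i^-\in U_{\kappa_i}$ and $Q_i\Downarrow f_i$ with $f_i\in H_{\kappa_i}$, for $1\le i\le k$. Then
\[
|T_\sigma([Q_1],\dots,[Q_k])|=|T_\sigma([\name{f_1}],\dots,[\name{f_k}])|.
\]
\end{law}
\begin{proof}
Write $v\sim v'$ if there are a named term $P$ and distinct variables $\vec z$ with
\[
v=\bigl[P[Q_1/z_1,\dots,Q_k/z_k]\bigr],\qquad
v'=\bigl[P[\name{f_1}/z_1,\dots,\name{f_k}/z_k]\bigr].
\]
The $z_i$ can always be renamed to be fresh. Hence $\sim$ is reflexive, and evaluating a term under related valuations gives related values. In particular $\sim$ is compatible with application.

Define $\approx$ on semantic types inductively by two clauses. We have $\El(v)\approx\El(v')$ if $\dec(v)=\dec(v')$. We have $\Pi(S,G)\approx\Pi(S',G')$ if $S\approx S'$, and $G(w)\approx G'(w')$ for all $w\sim w'$ in the respective domains. We establish four facts.

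\smallskip\noindent
(a) \emph{If $v\sim v'$ and $v'\in\Val(U)$, then $\dec(v)=\dec(v')$.}
By the definition of $U$, the members of $v'$ denote some $C$. Applying Law~\ref{replace} once for each $z_i$ shows that the members of $v$ denote $C$.

\smallskip\noindent
(b) \emph{If $S\approx S'$, then $|S|=|S'|$.}
Use induction on $S$. At a $\Pi$-node, the two domains coincide by the inductive hypothesis. Reflexivity of $\sim$ then gives $G(w)\approx G'(w)$ for every $w$ in the domain.

\smallskip\noindent
(c) \emph{If $S\approx S'$, $v\sim v'$ and $v'\in\Val(|S'|)$, then $S*v\approx S'*v'$.}
Use induction on $S$. For leaves, either $|S|=|S'|=U$ and (a) applies, or both results are $\El(u)$. For nodes $\Pi(S_0,G)$ and $\Pi(S_0',G')$, take $w\sim w'$ in the domains. Then $v\cdot w\sim v'\cdot w'$. Choose $M\in|S'|$ and $N\in|S_0'|$ with $M\lhd v'$ and $N\lhd w'$. We get $MN\in|G'(w')|$ and $MN\lhd v'\cdot w'$. So $v'\cdot w'\in\Val(|G'(w')|)$, and the inductive hypothesis applies.

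\smallskip\noindent
(d) \emph{Let $a$ contain only constants of the preceding schemes. Let $\eta,\eta'$ assign $\sim$-related values and $\approx$-related types to each variable. If $\ty_\eta(a)$ and $\ty_{\eta'}(a)$ are both defined, then they are $\approx$-related, and so are the two roles of $a$.}

We follow the recursion that defines $\ty$. The two values of any expression are $\sim$-related. So the claim for roles always follows from the claim for types, by (c) and Law~\ref{comp}($ii$). The claim for types is immediate for $\tau$ and for variables. For a scheme constant it is the claim for the role of its declared type. For $[x:b]c$, the two roles $S,S'$ of $b$ are related. For $w\sim w'$, the environments $\eta[x\mapsto(w,S)]$ and $\eta'[x\mapsto(w',S')]$ are then related, and the inductive hypothesis for $c$ applies. For $(b\,c)$, use the inductive hypothesis for $b$ and the definition of $\approx$ at the two values of $c$.

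\smallskip
By (d) for the empty environment, $\role([\Delta]t)\approx\role([\Delta]t)$. We have $[Q_i]\sim[\name{f_i}]$ for all $i$. Following these two paths through the first $k$ levels therefore leads to $\approx$-related subtrees. Fact (b) finishes the proof.
\end{proof}

\begin{law}[Adequacy for simple schemes]\label{adsimple}
Every signature of simple schemes has an adequate interpretation in the term frame.
\end{law}
\begin{proof}
Let $\sigma=(\Delta;t)$ be the next scheme, and let $\kappa$ be the simple kind $[\Delta]\tau$. Define $h_\sigma\in H_\kappa$ by
\[
h_\sigma(f_1,\dots,f_k):=|T_\sigma([\name{f_1}],\dots,[\name{f_k}])|.
\]
Put $c_\sigma:=[\name{h_\sigma}]$ and $\diamond_\sigma:=\diamond_\kappa$.

For (A1), let $\vec w$ be admissible. Choose $Q_i\in w_i$ with $Q_i^-\in U_{\kappa_i}$. By Law~\ref{denote}($ii$), $Q_i\Downarrow f_i$ for some $f_i$. Then (D2) and Law~\ref{indep} give
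\[
\dec(c_\sigma\cdot\vec w)=h_\sigma(\vec f)=|T_\sigma(\vec w)|.
\]
Condition (A2) follows from confluence of $\beta$, since names are inert. Condition (A3) is Law~\ref{denote}($i$).
\end{proof}

\subsection{Indexed schemes}\label{indexed}
The parameter of an indexed scheme need not have a denotation in any $H_\kappa$, so we use a different frame.

\begin{definition}[Graph frame]
Let $W$ be the least set that contains the members of $\Sat$ as atoms, and contains the pair $(\alpha,g)$ for every finite $\alpha\subseteq W$ and every $g\in W$. Atoms are distinct from pairs. Let $D$ be the power set of $W$, with
\[
v\cdot w:=\{g\mid(\alpha,g)\in v\text{ for some }\alpha\subseteq w\}.
\]
This is Engeler's $\lambda$-model \cite{Eng81}. Let $M\lhd v$ hold for all $M$ and $v$, and put
\[
\dec(v):=\bigcap\bigl(\{\SN\}\cup(v\cap\Sat)\bigr),\qquad u:=\emptyset .
\]
\end{definition}
This is a frame, with $U=\SN$, $o=\{O\}$ and $\Val(C)=D$ for all $C$. A function $f:D\to D$ is \emph{continuous} if $f(w)$ is always the union of the $f(\alpha)$ for finite $\alpha\subseteq w$. In that case $f(w)=v\cdot w$ for $v=\{(\alpha,g)\mid g\in f(\alpha)\}$.

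\begin{law}[Continuity of type-roles]\label{cont}
For every semantic type $S$ there is a continuous $p_S:D\to D$ such that $p_S(w)\subseteq\Sat$ and $\dec(p_S(w))=|S*w|$ for all $w$.
\end{law}
\begin{proof}
We use induction on $S$. For a leaf $\El(v)$, put $p_S(w)=w\cap\Sat$ if $\dec(v)=U$, and $p_S(w)=\emptyset$ otherwise. For $S=\Pi(S_0,G)$, put
\[
p_S(w)=\bigl\{\,|S_0|\to C\;\bigm|\;w'\in D,\ C\in\{\SN\}\cup p_{G(w')}(w\cdot w')\,\bigr\}.
\]
This function is monotone. Each member of $p_S(w)$ is witnessed by one $w'$ and by a finite part of $w\cdot w'$, hence by a finite part of $w$. So $p_S$ is continuous. The operation $C\mapsto(|S_0|\to C)$ preserves non-empty intersections. Therefore
\[
\dec(p_S(w))=\bigcap_{w'\in D}\bigl(|S_0|\to\dec(p_{G(w')}(w\cdot w'))\bigr)=|S*w|.\qedhere
\]
\end{proof}

\begin{law}[Adequacy for indexed schemes]\label{adindexed}
Every signature of indexed schemes has an adequate interpretation in the graph frame.
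\end{law}
\begin{proof}
Let $\sigma=(x:a;x)$ be the next scheme, and put $S=\role(a)$. Then $T_\sigma(w)=S*w$. By Law~\ref{cont} there is a value $c_\sigma$ with
\[
c_\sigma\cdot w=p_S(w)\cup\{(\emptyset,g)\mid g\in w\}\quad\text{for all }w.
\]
The atoms of this set give (A1). Its pairs determine $w$, which gives (A2). For (A3) take $\diamond_\sigma=\diamond_\tau$, which belongs to $|S|\to\SN$.
\end{proof}

\subsection{Putting things together}

\begin{law}[Strong normalization, consistency, decidability]\label{main}
Let $\Sigma$ consist of simple schemes only, or of indexed schemes only. Then every valid expression of $\dc(\Sigma)$ is strongly normalizing, there is no $a$ with $\vdash a:\ff$, and typing is decidable.
\end{law}
\begin{proof}
The first two claims follow from Laws~\ref{criterion}, \ref{adsimple} and~\ref{adindexed}.

For the third, check the context from left to right and infer types by recursion on expressions. Inferred types are valid and unique up to $=_\lambda$, by Law~\ref{basic}($ii$). So they have computable normal forms. At an application, check that the normal type of the function is an abstraction whose domain is the normal type of the argument. Finally, check that the proposed type is valid and has the same normal form as the inferred type.
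\end{proof}

Weber's Appendix~A declares variables with the types of $\cast_a$, $\cin_a$ and $\cout_a$. It also declares two substitution axioms. For $x:a$, $y:[x\fun b]$ and $z:x$, they assert both implications between $(y\,z)$ and $(y\,(\cout_a\,x\,(\cin_a\,x\,z)))$. The instances used in a deduction form an initial segment of its context.

\begin{law}[Consistency of the casting axioms over the core]\label{axioms}
Let $\Gamma$ consist only of instances of these five axiom schemes. Then there is no $c$ with $\Gamma\vdash c:\ff$ in the core of $\dc$.
\end{law}
\begin{proof}
Eliminate the declarations of $\Gamma$ from left to right by substitution. When a declaration is reached, its indices have become closed. Replace a variable of one of the first three schemes by the corresponding constant of an indexed scheme. By cancellation, the two substitution axioms are proved by identity functions. A deduction of $\ff$ would thus become a closed deduction over indexed schemes, contradicting Law~\ref{main}.
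\end{proof}

\section{Comparison to other systems and possible extensions}\label{related}

\subsection{Paradoxical extension by mixing the two classes}
Each of the two frames has a limitation. The graph frame needs operations that are monotone on saturated sets, and negation is not. The term frame has no names for quantifiers over polymorphic types. These limitations are not artefacts of the proofs.

\begin{law}[Paradox for mixed signatures]\label{paradox}
There are signatures of both of the following forms in which $\ff$ has a closed element, and no such element has a normal form.
\begin{itemize}
\item[$i$:] Indexed schemes, together with the single simple scheme $(x:\tau;[x\fun\ff])$. The scheme $\mathit{arr}$ may be used instead.
\item[$ii$:] Simple schemes, together with a single indexed scheme. The latter is used only to cast products $[y:E](F\,y)$ over one closed type $E$.
\end{itemize}
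\end{law}
\begin{proof}
We use Coquand's version \cite{Coq23} of the Reynolds--Hurkens paradox and keep track of the casts it needs. Put
\[
TX:=[[X\fun\tau]\fun\tau],\qquad A:=[x:\tau][[Tx\fun x]\fun x].
\]
The derivation uses the following closed ingredients. Logical equivalence means that both implications have deductions, uniformly in the variables.
\begin{itemize}
\item[(I1)] An $X:\tau$ with $\mathit{enc}:[TA\fun X]$ and $\mathit{rec}:[X\fun TA]$, such that $(\mathit{rec}\,(\mathit{enc}\,z))=_\lambda z$.
\item[(I2)] For $B=A$ and $B=[A\fun\tau]$, a function $\forall_B:[[B\fun\tau]\fun\tau]$ such that $(\forall_B\,F)$ is logically equivalent to $[y:B](F\,y)$.
\item[(I3)] A function $\mathit{nand}:[\tau;\tau\fun\tau]$ such that $(\mathit{nand}\,b\,c)$ is logically equivalent to $[b;c\fun\ff]$.
\end{itemize}

In case $i$, Section~\ref{examples} supplies (I1) and (I2). For (I3), apply the negation scheme to the conjunction $b\wedge c$ of Section~\ref{conj}. Alternatively use $(\cast_{\mathit{arr}}\,(b\wedge c)\,\hat\ff)$.

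In case $ii$, (I1) and (I3) are given directly by simple schemes. For (I2), let
\[
E:=[x:\tau][[A;[A\fun\tau]\fun x]\fun x]
\]
be the type of Church pairs. Instantiate $x$ with the copy $\hat B$ of a component type $B$, select that component, and pass it into and out of $\hat B$. This gives a projection $\mathit{pr}_B:[E\fun B]$ that computes correctly on pairs, by cancellation. Put
\[
(\forall_B\,F):=(\cast_{[E\fun\tau]}\;[y:E](F\,(\mathit{pr}_B\,y))).
\]
Both component types have closed elements, namely $[x:\tau][f:[Tx\fun x]](f\,[q:[x\fun\tau]]\tau)$ and $[a:A]\tau$. So every element of $B$ is congruent to the projection of a pair, and (I2) follows.

Now define
\begin{align*}
\mathit{intro}&:=[v:TA][x:\tau][f:[Tx\fun x]](f\;[q:[x\fun\tau]](v\;[a:A](q\,(a\,x\,f)))),\\
g&:=[v:TX](\mathit{enc}\;[p:[A\fun\tau]](v\;[y:X](p\,(\mathit{intro}\,(\mathit{rec}\,y))))),\\
\mathit{match}&:=[a:A](\mathit{rec}\,(a\,X\,g)),\\
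\delta&:=[a:A](\mathit{intro}\,(\mathit{match}\,a)),
\end{align*}
and write $p^\delta$ for $[a:A](p\,(\delta\,a))$. Unfolding the definitions and using (I1) gives the first of the following congruences. The second is an instance of it.
\[
(\mathit{match}\,(\mathit{intro}\,v)\,p)=_\lambda(v\,p^\delta),\qquad
(\mathit{match}\,(\delta\,a)\,p)=_\lambda(\mathit{match}\,a\,p^\delta).
\]
Put
\begin{align*}
p_0&:=[a:A](\forall_{[A\fun\tau]}\;[p:[A\fun\tau]](\mathit{nand}\,(p\,(\delta\,a))\,(\mathit{match}\,a\,p))),\\
v_0&:=[p:[A\fun\tau]](\forall_A\;[a:A](\mathit{nand}\,(p\,a)\,(\mathit{match}\,a\,p))),\\
a_0&:=(\mathit{intro}\,v_0).
\end{align*}
Using (I2), (I3) and the two congruences, we deduce the following in turn.
\begin{enumerate}
\item $(p_0\,a)$ implies $(p_0\,(\delta\,a))$. Given $p$, instantiate the hypothesis with $p^\delta$.
\item $(v_0\,p)$ implies $(v_0\,p^\delta)$. Given $a$, instantiate the hypothesis with $(\delta\,a)$.
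\item $(p\,a_0)$ and $(v_0\,p)$ imply $\ff$. Instantiate $(v_0\,p)$ with $a_0$. The remaining premise $(\mathit{match}\,a_0\,p)$ is congruent to $(v_0\,p^\delta)$, which step 2 supplies.
\item $(v_0\,p_0)$ holds. Assume $(p_0\,a)$ and $(\mathit{match}\,a\,p_0)$. Instantiating the first with $p_0$ and using step 1 gives $\ff$.
\item $(p_0\,a_0)$ holds. Given $p$, the required statement is step 3 for $p^\delta$.
\end{enumerate}
Step 3 for $p_0$, with steps 4 and 5, gives a closed element of $\ff$.

Suppose some closed $c:\ff$ had a normal form. Then so would $(c\,x)$. By Law~\ref{basic}($ii$) there would be a normal expression of type $x$ under the context $x:\tau$. Call an expression \emph{stuck} if it applies some $\cout_\sigma$ to more arguments than $\sigma$ has parameters. Under $x:\tau$, a valid normal expression that is not stuck is one of the following:
\begin{itemize}
\item an abstraction or a partially applied constant, whose type is an abstraction;
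\item $\tau$, $x$ or a fully applied $\cast_\sigma$, whose type is $\tau$;
\item a fully applied $\cin_\sigma$, whose type is an application of $\cast_\sigma$.
\end{itemize}
By confluence, none of these types is congruent to $x$. So there is a valid normal stuck expression, and we take a smallest one, $(\cout_\sigma\,\vec b\,d\cdots)$. Then $d$ is not stuck and has type $(\cast_\sigma\,\vec b)$. By the list, $d$ is a fully applied $\cin_\sigma$. This makes a cancellation redex, contradicting normality.
\end{proof}

The contradiction itself is Coquand's. What Law~\ref{paradox} adds is that one scheme outside either class suffices for it. Spiwack \cite{Spi15} gives a related account of Hurkens' paradox in terms of axiomatized universes, each closed under dependent products over its own elements. Pitts and Taylor \cite{PT89} obtain a paradox from equality types and a type naming all types. The core of $\dc$ has no equality types.

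\subsection{Other systems with a self-typed universe}
The system $\dc$ is normalized by means of norms, which are simple types preserved by typing \cite[Section~4.9]{Web}. Weber's hierarchy $\dc_\le$ has constants $\tau_n:\tau_n$, but quantification over $\tau_n$ raises the level \cite[Appendix~D]{Web}.

The closest later work is that of Sokolov and Kuklev \cite{SK}. They ask whether a pure type system can keep the circular axiom if it drops the circular product rule. Their answer is a strongly normalizing system whose sorts record the rank of a type. No sort of it is closed under function types, and its normalization has the complexity of the simply typed calculus. In Stratified Type Theory \cite{CW}, Chan and Weirich keep the circular axiom and stratify the judgements, so that dependent domains lie at strictly lower levels.

These systems all exclude impredicative instantiation, and Law~\ref{main} shows that this is not necessary. With simple schemes, one self-typed universe is closed under function types and under quantification over itself, and it contains a copy of every closed dependent type. The rules of a pure type system cannot express this restriction, because they do not distinguish dependent from non-dependent products. So the general normalization criterion for pure type systems of Melli\`es and Werner \cite{MW98} does not apply directly.

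Stump \cite{Stu17} obtains large eliminations for impredicative encodings through a separate operation that lifts simply typed terms to types. In Section~\ref{examples} they are ordinary instantiations at $\tau$.

\subsection{Origins of the methods}
Quantification over saturated sets is the method of Tait and Girard \cite{Gir72,Bar92}. Defining an interpretation partially, and proving afterwards that it is total on valid expressions, follows Streicher \cite{Str91}. Semantic types refine Weber's norms by recording the meaning of each domain. Law~\ref{indep} is similar in spirit to the genericity theorem for System $F$ \cite{LMS93}, in that programs cannot inspect the types they are given. The graph frame was suggested by topological models of positive comprehension \cite{FH89}, where the admissible predicates are closed sets and hence stable under universal quantification.

\subsection{The remaining operators of $\dc$}
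Laws~\ref{main} and~\ref{axioms} concern the core only. We make no claim about them in the presence of existential abstraction, products, sums or primitive negation.

Existential abstraction is a real obstacle to the method. Law~\ref{comp} lets the term $\theta(x)$ and the value $w_x$ vary independently. For a dependent pair with both projections, the saturated set of the second component depends on the value of the first. We do not know whether simple schemes remain normalizing in that setting, even if they have no parameters.

\end{document}
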